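# Convergence rate of Bayesian tensor estimator: A short proof without tests or covering numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2014) proved that the posterior distribution in low-rank tensor regression attains a near optimal predictive rate, adaptively in the rank and without restricted strong convexity. We give a short, self-contained proof for the same prior and the same untempered posterior. It uses the inequalities of Jensen and Cauchy–Schwarz, together with a count of monomials. The resulting bound has explicit constants, holds for every design, and is smaller than the original one by a logarithmic factor when the prior is fixed.

## 1 Introduction

A tensor of size $M_1\times\dots\times M_K$ and CP-rank $d^*$ is described by $d^*M$ numbers, where $M=M_1+\dots+M_K$. One therefore hopes to predict from $n$ noisy linear measurements with squared error about $d^*M/n$. Suzuki (2014, Theorem 1) showed that a Bayes procedure does this up to logarithmic factors, without knowing $d^*$ and without an eigenvalue condition on the design. That proof truncates the factors to a sieve, packs shells of the sieve, builds tests from the packings, and integrates four error terms over all radii.

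This paper replaces that construction by one pointwise inequality. Let $\Delta$ be the standardized vector of prediction errors of a posterior draw, $d$ its number of components, and $\ell$ its log-likelihood ratio against the truth. Let $W_d$ be the largest length of the projection of the standardized noise on an error vector with $d$ components. Then
$$\|\Delta\|^2\le 4W_d^2-4\ell .$$
The prior mass near the truth controls both $-\ell$ and $d$. Since $\Delta$ is a polynomial of degree at most $K$ in $dM$ variables, counting monomials shows that $W_d^2$ is at most of order $dM\log(2K)$. For fixed $K$ and hyperparameters, and bounded true factors, this yields
$$\mathrm E\int\|A-A^*\|_n^2\,\mathrm d\Pi(A|D_n)=O\Big(\frac{d^*M\log n}{n}\Big).$$

The argument has the following features.

- It needs no tests, sieves, covering numbers or concentration theorems. The whole proof of the main bound is Appendix A.2 and Lemma 2.
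- It treats the ordinary posterior, with the loss inside the posterior integral.
- It recovers the original inequality with a constant independent of $K$, and gives the out-of-sample rates in a few more lines.

## 2 Problem Settings

The data $D_n=\{(Y_i,X_i)\}_{i=1}^n$ satisfy
$$Y_i=\langle A^*,X_i\rangle+\epsilon_i .$$
Here $A^*,X_i\in\mathbb R^{M_1\times\dots\times M_K}$, the inner product is entrywise, and the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$, independent of the design. We take $K\ge2$, although Theorem 1 and Corollary 1 hold verbatim for $K=1$.

Factor matrices $\boldsymbol U=(U^{(1)},\dots,U^{(K)})$ with $U^{(k)}\in\mathbb R^{d\times M_k}$ define the tensor
$$(A_{\boldsymbol U})_{j_1,\dots,j_K}=\sum_{r=1}^d U^{(1)}_{r,j_1}\cdots U^{(K)}_{r,j_K}.$$
The CP-rank $d^*\ge1$ of $A^*$ is the least $d$ for which $A^*$ has this form. Among the factorizations of $A^*$ with $d^*$ components, the least possible value of the largest Euclidean column norm is denoted by $a=\|A^*\|_{\max,2}$.

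In-sample and out-of-sample errors are measured by
$$\|A\|_n^2=\frac1n\sum_{i=1}^n\langle X_i,A\rangle^2,\qquad \|A\|_{L_2(P)}^2=\mathrm E_{X\sim P}\langle X,A\rangle^2 .$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a tensor are entrywise, and $\|\cdot\|$ is the Euclidean norm.

## 3 Bayesian tensor estimator

We use the prior $\Pi$ of Suzuki (2014). Fix $0<\xi<1$, $\sigma_{\mathrm p}>0$ and $d_{\max}\ge d^*$. Draw $d\in\{1,\dots,d_{\max}\}$ with probability $\pi(d)\propto\xi^{dM}$. Given $d$, draw the $dM$ entries of $\boldsymbol U$ independently from $N(0,\sigma_{\mathrm p}^2/d)$, and put $A=A_{\boldsymbol U}$.

The posterior $\Pi(\cdot|D_n)$ has density proportional to
$$\exp\Big\{-\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-\langle A,X_i\rangle)^2\Big\}$$
with respect to $\Pi$. By Jensen's inequality, each bound below also bounds the risk of the corresponding posterior mean.

## 4 Convergence rate analysis

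Throughout, we write
$$\Xi(\delta)=-\log\Pi(\|A-A^*\|_n<\delta),\qquad \lambda=|\log\xi|,\qquad L=\log(12K).$$
The exponent $\Xi(\delta)$ is finite for every $\delta>0$. To evaluate it, one fixes the scale of the design.

**Assumption 1.** $\|X_i\|_1\le1$ almost surely.

**Lemma 1.** *Let*
$$\bar\Xi=d^*M\Big\{\log\Big[\frac3\xi\Big(1\vee K\sqrt n\,\sigma_{\mathrm p}(a+\sigma_{\mathrm p})^{K-1}\Big)\Big]+\frac{a^2}{2\sigma_{\mathrm p}^2}\Big\}+\log\frac1{1-\xi}.$$
*With prior probability at least $e^{-\bar\Xi}$, we have $\|A-A^*\|_\infty<1/\sqrt n$ and all factor columns have norm at most $a+\sigma_{\mathrm p}$. In particular, $\Xi(1/\sqrt n)\le\bar\Xi$ under Assumption 1.*

This is a variant of Lemma 1 of Suzuki (2014). It is proved in Appendix A.1 and is used only to turn bounds in terms of $\Xi$ into explicit rates.

### 4.1 In-sample predictive accuracy

In this subsection the design is fixed. Put
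$$B(F)=4F+16LM+\frac{32L}{\lambda}(F+1).$$

**Theorem 1.** *For every design and every $\delta>0$,*
$$\mathrm E\int\|A-A^*\|_n^2\,\mathrm d\Pi(A|D_n)\le\frac{\sigma^2}{n}B(F),\qquad F=\Xi(\delta)+\frac{n\delta^2}{\sigma^2}.\tag{1}$$

The proof is in Appendix A.2. To state the original theorem, define
$$C_{n,K}=\max\Big\{2,\ 3K\sqrt n\Big(\frac{4\sigma_{\mathrm p}^2\,\Xi(1/\sqrt n)}{d^*}\Big)^{K/2}\Big\},\qquad c_\xi=\frac14\min\Big\{\frac{\lambda}{\log C_{n,K}},1\Big\}.$$

**Corollary 1** (Suzuki, 2014, Theorem 1). *Let $\sigma=1$. Under Assumption 1, there is a universal constant $C$ such that*
$$\begin{aligned}\mathrm E\int\|A-A^*\|_n^2\,\mathrm d\Pi(A|D_n)\le\frac Cn\Big[\,&d^*\Big(M+\frac1\lambda\Big)\log C_{n,K}+\frac{\Xi(\sqrt{c_\xi/n})}{c_\xi}\\&+\log d_{\max}+K+8^K(K+1)!\,\Big].\end{aligned}\tag{2}$$

If $C_{n,K}\ge(12K)^{1/4}$, this follows from (1) by substitution (Appendix B.1). Appendix B.2 serves only to keep $C$ independent of $K$ for smaller $C_{n,K}$.

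The statement makes three conventions explicit.

1. *Noise level.* The original proof also works with unit variance. For other $\sigma$, our proof gives (2) with $C$ depending only on $\sigma$.
2. *The lower cutoff in $C_{n,K}$.* The original definition has no cutoff, but (2) is meaningless for $C_{n,K}<1$ and false as $C_{n,K}\downarrow1$ (Remark 1). Any fixed number above 1 could replace 2.
3. *Normalization.* We compute $\Xi$ from the probability measure $\Pi$. For convenience, Suzuki uses the unnormalized weights $\xi^{dM}$. If these sum to at most 1, as when $\xi^M\le1/2$, that only increases the right side of (2), so that version follows too. It cannot hold for all $\xi$: with $X_i=0$, $K=4$, $\sigma_{\mathrm p}=d^*=1$ and $d_{\max}=2$, its right side is negative for $\xi$ near 1.

Under Assumption 1, Theorem 1 and Lemma 1 give, for $n\ge2$,
$$\mathrm E\int\|A-A^*\|_n^2\,\mathrm d\Pi(A|D_n)\le C'\,\frac{d^*M\log n}{n},\tag{3}$$
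where $C'$ depends only on $K,\sigma,\sigma_{\mathrm p},\xi$ and $a$. For a fixed prior, $1/c_\xi$ is of order $\log n$, so inserting Lemma 1 into (2) gives a squared logarithm. Bound (3) establishes the single-logarithm rate announced in the introduction of Suzuki (2014), and also removes $M$ from inside the logarithm.

### 4.2 Out-of-sample predictive accuracy

Now let the $X_i$ be i.i.d. with law $P$. Following Suzuki, we reject posterior draws that fall outside a set on which the tensor is bounded.

**Theorem 2.** *Suppose Assumption 1 holds. Let $S$ be a fixed measurable set of parameters $(d,\boldsymbol U)$ on which $\|A-A^*\|_\infty\le H$. If*
$$F_S=-\log\Pi\big(S\cap\{\|A-A^*\|_\infty<\delta\}\big)+n\delta^2/\sigma^2$$
*is finite, then*
$$\mathrm E_{D_n}\int\|A-A^*\|_{L_2(P)}^2\,\mathrm d\Pi(A|S,D_n)\le\frac2n\big\{\sigma^2B(F_S)+H^2F_S\big\}.$$

The proof is in Appendix C. It applies to both rejection rules of Suzuki (2014), with $\delta=1/\sqrt n$.

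- *Infinity norm thresholding.* Take $S=\{\|A\|_\infty\le R\}$ with $R>2\|A^*\|_\infty$, and $H=2R$. We may assume $R\ge2/\sqrt n$, since otherwise the loss is at most $16/n$.
- *Max-norm thresholding.* Let $S$ be the set where all factor columns have norm at most $R$, with $R>a+\sigma_{\mathrm p}$, and take $H=2R^K$.

In both cases $S$ contains the event of Lemma 1, so $F_S\le\bar\Xi+\sigma^{-2}$. We obtain the rate (3), multiplied by $1\vee R^2$ and $1\vee R^{2K}$ respectively.

## 5 Related works

The theorem reproved here is due to Suzuki (2014), and the conference version (Suzuki, 2015) adds a minimax lower bound. The original proof follows the testing method of Ghosal, Ghosh and van der Vaart (2000) and van der Vaart and van Zanten (2011). Han (2017) gives a general theorem for hierarchical priors. It also rests on tests and entropy, and it requires the model weights to decay on the scale of the target rate, whereas $\xi$ is arbitrary here.

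Short proofs from prior mass alone are known when the likelihood is raised to a power below one (Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Alquier (2013) gives a related PAC-Bayesian analysis for matrices. Tempering changes the procedure, and for the ordinary posterior prior mass alone is insufficient in general (Barron, Schervish and Wasserman, 1999). In our proof, Lemma 2 supplies the additional information.

The order of magnitude in Lemma 2 is known. Covering bounds for polynomial images, including tensors of low CP-rank, appear in Zhang and Kileel (2023) and Zhou and Zhu (2026, Lemma C.2). Lemma A.1 of the preprint *Posterior-Width UCB* (2026) derives a Gaussian width bound of the same order from an entropy estimate. We avoid coverings by adapting an idea of Barvinok (2002), who compares a supremum with a high moment through the dimension of a span of tensor powers. Dartois and McKenna (2026) use a moment method for the injective norm of random tensors.

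The other devices are standard. Restricting the marginal likelihood to a small ball is part of the testing method. Bounding the posterior dimension before the error is familiar from sparse regression (Castillo, Schmidt-Hieber and van der Vaart, 2015). The weighted sum over ranks comes from model selection (Barron, Birgé and Massart, 1999), and Appendix C is a PAC-Bayesian change of measure in the style of Catoni (2007). The contribution here is to combine them into a direct proof for the ordinary posterior.

## 6 Conclusion and discussions

The rate of the Bayesian tensor estimator follows from three facts: the prior charges a neighborhood of the truth, it penalizes the rank geometrically, and the predictions are polynomial in the factors. The proof of Theorem 1 never uses that the factors are Gaussian, so it holds for any proper prior on them with $\Xi(\delta)<\infty$. The remaining $\log n$ in (3) comes entirely from Lemma 1. We do not address whether it can be removed.

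## Appendix A. Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

Applying Cauchy–Schwarz to two of the vectors and bounding the others entrywise gives
$$\Big|\sum_r u^{(1)}_r\cdots u^{(K)}_r\Big|\le\prod_{k=1}^K\|u^{(k)}\|.\tag{4}$$
Let $\boldsymbol U^*$ be a factorization attaining $a$. Put $s=\sigma_{\mathrm p}/\sqrt{d^*}$ and $1/t=1\vee K\sqrt n\,\sigma_{\mathrm p}(a+\sigma_{\mathrm p})^{K-1}$.

Suppose that $d=d^*$ and every entry of $\boldsymbol U-\boldsymbol U^*$ is less than $ts$ in absolute value. Then corresponding columns are at distance less than $t\sigma_{\mathrm p}\le\sigma_{\mathrm p}$. Changing one factor at a time and using (4),
$$\|A-A^*\|_\infty<Kt\sigma_{\mathrm p}(a+\sigma_{\mathrm p})^{K-1}\le1/\sqrt n .$$
Since $t\le1$, the standard normal density $\varphi$ satisfies
$$\int_{-t}^t\varphi(z+y)\,\mathrm dy=e^{-z^2/2}\int_{-t}^t\varphi(y)\cosh(zy)\,\mathrm dy\ge\frac t3e^{-z^2/2}.$$
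Multiply these bounds over the $d^*M$ entries $z$ of $\boldsymbol U^*/s$, whose squares sum to at most $d^*Ma^2/\sigma_{\mathrm p}^2$. The lemma follows because $\pi(d^*)\ge(1-\xi)\xi^{d^*M}$. ∎

### A.2 Proof of Theorem 1

Let $g=(\epsilon_i/\sigma)_{i=1}^n\sim N(0,I_n)$. For a parameter $(d,\boldsymbol U)$, set
$$\Delta=\sigma^{-1}\big(\langle X_i,A_{\boldsymbol U}-A^*\rangle\big)_{i=1}^n,\qquad \ell=\langle g,\Delta\rangle-\tfrac12\|\Delta\|^2 .$$
For a fixed parameter, $\mathrm Ee^{\ell}=1$ and $\mathrm Ee^{-\ell}=e^{\|\Delta\|^2}$.

The posterior has density $e^\ell/Z$ with respect to $\Pi$, where $Z=\int e^\ell\,\mathrm d\Pi$. We denote expectation over both the noise and a posterior draw by
$$\overline{\mathrm E}h=\mathrm E\Big[Z^{-1}\int h\,e^\ell\,\mathrm d\Pi\Big].$$
The claim is that $\overline{\mathrm E}\|\Delta\|^2\le B(F)$. Steps 1–3 construct three variables $V_j$ with $\overline{\mathrm E}e^{V_j}\le1$, and hence $\overline{\mathrm E}V_j\le0$.

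*Step 1 (the likelihood).* Let $\nu$ be the prior conditioned on $\|A-A^*\|_n<\delta$. Then $Z\ge e^{-\Xi(\delta)}\int e^\ell\,\mathrm d\nu$, so Jensen's inequality gives $Z^{-1}\le e^{\Xi(\delta)}\int e^{-\ell}\,\mathrm d\nu$. Therefore
$$\overline{\mathrm E}e^{-\ell}=\mathrm EZ^{-1}\le e^{\Xi(\delta)}\int e^{\|\Delta\|^2}\mathrm d\nu\le e^F.\tag{5}$$
We take $V_1=-\ell-F$.

*Step 2 (the rank).* For $h\ge0$, Cauchy–Schwarz and (5) give
$$(\overline{\mathrm E}h)^2\le\overline{\mathrm E}[Z^{-1}]\;\overline{\mathrm E}[Zh^2]\le e^F\int\mathrm E[h^2e^\ell]\,\mathrm d\Pi.\tag{6}$$
If $h$ does not depend on the noise, the last integral equals $\int h^2\,\mathrm d\Pi$. Choose $h=e^{\lambda M(d-1)/4}$ and write $q=\xi^M$. Then
$$\int h^2\,\mathrm d\Pi=\frac{\sum_{j=0}^{d_{\max}-1}q^{j/2}}{\sum_{j=0}^{d_{\max}-1}q^{j}}=\frac{1+q^{1/2}}{1+q^{d_{\max}/2}}\le2<e .$$
We take $V_2=\lambda M(d-1)/4-(F+1)/2$.

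*Step 3 (the noise).* For each $d$, let $W_d$ be the supremum of $|\langle g,\Delta\rangle|/\|\Delta\|$ over all $\boldsymbol U$ with $d$ components, where $0/0=0$. The map $\boldsymbol U\mapsto\Delta$ is polynomial of degree at most $K$ in $dM$ variables. Lemma 2 in Appendix D therefore gives $\mathrm Ee^{W_d^2/4}\le\sqrt3\,(4K)^{dM}$.

We take $V_3=W_d^2/4-LdM$, evaluated at the sampled $d$. Bounding the sampled term by the sum of all terms,
$$\overline{\mathrm E}e^{V_3}\le\sum_{d\ge1}(12K)^{-dM}\,\mathrm Ee^{W_d^2/4}\le\sqrt3\sum_{d\ge1}3^{-d}<1 .$$

*Step 4 (conclusion).* We have $\ell\le W_d\|\Delta\|-\frac12\|\Delta\|^2\le W_d^2-\frac14\|\Delta\|^2$. Hence
$$\|\Delta\|^2\le4W_d^2-4\ell=4F+16LdM+4V_1+16V_3.\tag{7}$$
Substituting $dM=M+\{2(F+1)+4V_2\}/\lambda$ gives
$$\|\Delta\|^2\le B(F)+4V_1+\frac{64L}{\lambda}V_2+16V_3.\tag{8}$$
Applying $\overline{\mathrm E}$ proves the theorem. ∎

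## Appendix B. The original form of the bound (Proof of Corollary 1)

Take $\sigma=1$ and $\delta=1/\sqrt n$. Write $x=\Xi(1/\sqrt n)$ and $T=M+1/\lambda$. Then $F=x+1$, and $x\le\Xi(\sqrt{c_\xi/n})$ because $c_\xi\le1$.

### B.1 The main range

Suppose that $C_{n,K}\ge(12K)^{1/4}$, that is, $L\le4\log C_{n,K}$. Then
$$B(F)=4+\Big(4+\frac{32L}\lambda\Big)x+16LM+\frac{64L}\lambda\le4+\frac{33x}{c_\xi}+256\,T\log C_{n,K},$$
and (2) follows from (1).

### B.2 Uniformity in $K$ for small $C_{n,K}$

In the remaining range $C_{n,K}<3K$, so the scale of the prior is small:
$$n\,(4\sigma_{\mathrm p}^2x/d^*)^K\le1.\tag{9}$$
Let $\lesssim$ hide a universal constant. Since $C_{n,K}\ge2$, it suffices to prove $\overline{\mathrm E}\|\Delta\|^2\lesssim x+d^*T+K!$.

*Case (i): $x\le d^*/L^4$.* By (8) and $(v\vee0)^2\le2e^v$, we have $(\overline{\mathrm E}\|\Delta\|^4)^{1/2}\lesssim LT(1+x)$. The event $\|\Delta\|\ge1$ has prior probability $1-e^{-x}\le x$. By (6), its probability under $\overline{\mathrm E}$ is $\lesssim\min\{1,\sqrt x\}$. Cauchy–Schwarz on this event gives
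$$\overline{\mathrm E}\|\Delta\|^2\lesssim1+LT\max\{x,x^{1/4}\}\le1+d^*T .$$

*Case (ii): $x>d^*/L^4$.* By (7) and $v\le e^v$, the event $d\le d^*/L$ contributes at most $4F+16d^*M+20$. It remains to treat $G=\{d>d^*/L\}$.

Choose a unit vector $w\in\mathbb R^n$ whose span contains $(\langle X_i,A^*\rangle)_i$. Splitting $\Delta$ along $w$ and its orthogonal complement,
$$\|\Delta\|^2\le2\langle g,w\rangle^2+2\langle g-\Delta,w\rangle^2+n\|A\|_n^2 .$$
The first term has mean 2. Under the weight $e^\ell$, the vector $g-\Delta$ is standard Gaussian. Thus (6) with $h=e^{\langle g-\Delta,w\rangle^2/8}$ gives $(\overline{\mathrm E}h)^2\le\sqrt2e^F$. By Jensen's inequality, the second term has mean $\lesssim F$.

For the third term, put $\psi=n\|A\|_n^2\mathbf 1_G$ and $p=\lceil x\rceil+1\ge2\vee F$. By Jensen's inequality and (6),
$$\overline{\mathrm E}\psi\le(\overline{\mathrm E}\psi^{p/2})^{2/p}\le e\,\|\psi\|_{L_p(\Pi)}.$$
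Under Assumption 1, $\|A\|_n^2$ is at most a fixed convex combination of the squared entries of $A$. Given $d$, inequality (4) bounds each squared entry by a product of $K$ independent copies of $\sigma_{\mathrm p}^2\chi_d^2/d$. Also
$$\mathrm E(\chi_d^2)^p=d(d+2)\cdots(d+2p-2)\le(d+2p)^p .$$
Using (9), $p\le x+2$ and $1/x\le d^*/x<L^4$, we obtain
$$\|\psi\|_{L_p(\Pi)}\le n\sigma_{\mathrm p}^{2K}\Big(1+\frac{2pL}{d^*}\Big)^K\le\Big(\frac{d^*+2pL}{4x}\Big)^K\le(2L^5)^K\lesssim K!.$$
The last step holds because $K!\ge(K/e)^K$ and $L^5/K\to0$. ∎

**Remark 1** (a lower cutoff is necessary). This example is not used in any proof. Drop the cutoff from $C_{n,K}$. Take $K=3$, $d^*$ large, $d_{\max}=2d^*$, and $n$ sufficiently large in terms of $d^*$. For $t\in[4,d^*/4]$, set
$$M_k=n+d^*,\quad X_i=e_{i,i,i},\quad A^*=\sum_{i=n+1}^{n+d^*}e_{i,i,i},\quad \xi^M=\tfrac12,\quad \sigma_{\mathrm p}^6=t^2/n,$$
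where $e_{i,i,i}$ is a coordinate tensor.

Given $d$, the law of large numbers shows that $\|\Delta\|/t\to1/d$ in prior probability as $n\to\infty$. Hence $\Xi(1/\sqrt n)$ and $\Xi(1/(2\sqrt n))$ are both of order $t$. Since $C_{n,3}=9t(4x/d^*)^{3/2}$ is continuous in $t$, some $t\asymp(d^*)^{3/5}$ gives $\log C_{n,3}=1/(d^*M)$. For this $t$, we have $c_\xi=1/4$ and the bracket in (2) is $O(t)$.

In the Bayesian model, given $d,U^{(2)},U^{(3)}$, the $Y_i$ are independent $N(0,1+v_i)$ with $\mathrm Ev_i^2\le9t^4/n^2$. By convexity, the Kullback–Leibler divergence of their marginal law from the true law $N(0,I_n)$ is at most $\frac14\sum_i\mathrm Ev_i^2\to0$. By Pinsker's inequality, the unconditional law of a posterior draw is then within $o(1)$ of the prior in total variation. Since $\pi(1)\ge1/2$, we get $\overline{\mathrm E}\|\Delta\|^2\gtrsim t^2$. No universal constant in (2) is therefore possible without a cutoff.

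## Appendix C. Rejection Sampling (Proof of Theorem 2)

Condition on the design. In Appendix A.2, restrict the integrals defining $Z$ and $\overline{\mathrm E}$ to $S$, and let $\nu$ be the prior conditioned on $S\cap\{\|A-A^*\|_\infty<\delta\}$. Assumption 1 gives $\|\cdot\|_n\le\|\cdot\|_\infty$. All four steps remain valid with $F_S$ in place of $F$, the equality in (5) becoming "$\le$". Thus
$$\overline{\mathrm E}\|A-A^*\|_n^2\le\sigma^2B(F_S)/n.\tag{10}$$

For a parameter in $S$, define
$$\Gamma=\frac n{H^2}\Big(\frac12\|A-A^*\|_{L_2(P)}^2-\|A-A^*\|_n^2\Big).$$
The variables $s_i=\langle X_i,A-A^*\rangle^2/H^2$ are i.i.d. in $[0,1]$, where $e^{-s}\le1-s/2$. Hence $\mathrm E_Xe^{-s_i}\le e^{-\mathrm E_Xs_i/2}$, and so $\mathrm E_Xe^\Gamma\le1$.

By Jensen's inequality and the restricted form of (6),
$$e^{\overline{\mathrm E}\Gamma}\le(\overline{\mathrm E}e^{\Gamma/2})^2\le e^{F_S}\int_Se^\Gamma\,\mathrm d\Pi .$$
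Averaging over the design and applying Jensen's inequality again gives $\mathrm E_X\overline{\mathrm E}\Gamma\le F_S$. Together with (10), this proves the theorem. ∎

## Appendix D. Auxiliary lemma

**Lemma 2.** *Let the coordinates of $f:\mathbb R^D\to\mathbb R^n$ be polynomials of degree at most $K$, where $K\ge1$. For $g\sim N(0,I_n)$, put*
$$W=\sup_{u\in\mathbb R^D}\frac{|\langle g,f(u)\rangle|}{\|f(u)\|},$$
*with $0/0=0$. Then $\mathrm Ee^{W^2/4}\le\sqrt3\,(4K)^D$.*

*Proof.* We may assume $f\not\equiv0$. Fix an integer $m\ge0$, and let $N_m$ be the number of monomials of degree at most $Km$ in $D$ variables. Expanding in monomials of $u$ shows that the polynomials $y\mapsto\langle y,f(u)\rangle^m$, for $u\in\mathbb R^D$, span a space of dimension at most $N_m$.

Let $(p_j)$ be an orthonormal basis of this space for the standard Gaussian measure. By Cauchy–Schwarz, every $p$ in the space satisfies
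$$p(y)^2\le\mathrm E[p(g)^2]\sum_jp_j(y)^2\qquad(y\in\mathbb R^n).$$
For $p(y)=\langle y,f(u)\rangle^m/\|f(u)\|^m$ with $f(u)\ne0$, the expectation equals $\mathrm Eg_1^{2m}$, whatever $u$ is. Take the supremum over $u$ and then integrate in $y$ against the Gaussian measure:
$$\mathrm EW^{2m}\le N_m\,\mathrm Eg_1^{2m}.$$

Let $t=1-1/(4K)$, so that $t^K\ge3/4$. Summing over multi-indices,
$$(3/4)^mN_m\le t^{Km}N_m\le\sum_{\alpha\in\mathbb N_0^D}t^{|\alpha|}=(4K)^D .$$
Consequently,
$$\mathrm Ee^{W^2/4}=\sum_{m\ge0}\frac{\mathrm EW^{2m}}{4^m\,m!}\le(4K)^D\,\mathrm Ee^{g_1^2/3}=\sqrt3\,(4K)^D.\qquad∎$$
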